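# Signalling over any channel with a uniform prior: entropy gaps, Z-channels & exact losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code designed without knowledge of the channel usually sends all input symbols equally often. For two inputs, the price of doing so is known: Shulman and Feder showed in 2004 that the Z-channel is the worst channel of any given capacity. For larger alphabets, only bounds were available. We determine the exact answer for every alphabet size and every capacity. Borrowing a viewpoint from out-of-distribution generalization, we read the uniform mutual information as an entropy budget and ask how an adversary would spend it. The worst channel has some noiseless inputs, a single noisy one, and otherwise useless inputs. It follows that the uniform prior on $n$ symbols always attains a fraction $e\log 2/n$ of capacity and, for $n\ge3$, loses at most $\max_{m}(1-m/n)\log m$ nats. Both constants are optimal. We also identify the form of the worst channel for every other positive prior.

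## 1 Introduction

The capacity of a channel is achieved by an input distribution tuned to that channel. Often no such tuning takes place. The channel may be unknown when the code is built, and random coset codes and standard polar codes use equiprobable inputs by construction [1, 2]. Shaping can recover the lost rate [3], but it requires knowledge of the channel.

How much can be lost? With two inputs, very little. Majani and Rumsey [4] proved that the uniform prior attains at least 94.2% of capacity. Shulman and Feder [5] found the whole trade-off: among binary-input channels of a given capacity, the Z-channel carries the least information under the uniform prior. For three or more inputs they obtained bounds. To our knowledge, the exact trade-off has remained open since.

We approach this problem through the work of Loukas, Martinkus, Wagstaff and Cho [6] on learning under distribution shift. They show that uniform training data are best against an adversary who may choose any test distribution with a small entropy gap. They then obtain guarantees by identifying the adversary's best choice, which is so simple that a one-dimensional problem remains. We follow the same plan. Under a uniform prior, mutual information is the average entropy gap of the receiver's posterior, so a channel is an adversary with an entropy budget.

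Section 2 makes this correspondence precise. Section 3 contains the main result, the exact trade-off for every alphabet size, and derives the optimal multiplicative and additive losses. Section 4 treats priors that are not uniform. Earlier work is discussed in Appendix A, and the remaining appendices contain the proofs.

## 2 Guaranteed information

A channel $W$ with $n\ge 2$ inputs is a list of probability measures $W_1,\dots,W_n$, called *rows*, on an arbitrary measurable output space. For a prior $p$, write
$$W_p=\sum_i p_iW_i,\qquad I(p;W)=\sum_i p_i\,D(W_i\|W_p),\qquad C(W)=\max_p I(p;W).$$
Here $D$ is relative entropy, logarithms are natural, and $0\log0=0$. The uniform prior is $u$.

The *guaranteed information* of a prior $\pi$ at capacity $c\in[0,\log n]$ is
$$J(\pi;c)=\inf\{I(\pi;W):\ C(W)\ge c\}.$$
It is the rate that $\pi$ secures when we know only that the channel could support rate $c$.

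To connect this with [6], define for nonnegative vectors $w\neq0$ and $f$
$$E_w(f)=\sum_i w_if_i\log f_i-\langle w,f\rangle\log\frac{\langle w,f\rangle}{\sum_i w_i}.$$
Let $Y$ be the output under a uniform input, and let $q_Y$ be the posterior. Then
$$I(u;W)=\mathbb E\,[H(u)-H(q_Y)],\qquad I(p;W)=\mathbb E\,[E_p(nq_Y)].$$
The worst channel thus maximizes a payoff over distributions $q_Y$ with a bounded entropy gap, as does the distributionally diverse risk of [6].

There are three differences. The posteriors must average to $u$ and meet the budget only on average. The payoff is nonlinear. Finally, the adversary also chooses $p$, which makes the problem nonconvex. The extremal lemma of [6] therefore does not apply as stated, and most of our work goes into proving its counterpart.

## 3 The best prior and its exact guarantee

We first confirm that the uniform prior is the right choice at every capacity. We then compute what it guarantees.

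### 3.1 No other prior does as well

**Theorem 3.1.** *For every $0<c\le\log n$ and every prior $\pi\ne u$, we have $J(\pi;c)<J(u;c)$.*

The proof, in Appendix B, is a symmetrization of the kind used in [5]. The sender does not need to know $c$ to choose the best prior.

### 3.2 The trade-off between capacity and uniform information

Fix an integer $1\le m\le n-1$ and $t\in(0,1]$, and put $\varepsilon=1-t$. The *generalized Z-channel* $Z_{m,t}$ has outputs $\{0,1,\dots,m\}$ and three kinds of input:

- Each input $j\le m$ is received as $j$.
- Input $m+1$ is received as $0$ with probability $t$, and otherwise as a uniform element of $\{1,\dots,m\}$.
- Every other row is the average of the first $m+1$ rows.

Its capacity is $c_m(t)$ and its uniform information is $s_m(t)/n$, where
$$c_m(t)=\log\Big(m+t\,(\varepsilon/m)^{\varepsilon/t}\Big),$$
$$s_m(t)=(m+1)\log(m+1)+m\log m-(m+\varepsilon)\log(m+\varepsilon)+\varepsilon\log\varepsilon .$$
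As $t$ goes from $0$ to $1$, $c_m$ increases strictly from $\log m$ to $\log(m+1)$, and $s_m$ increases strictly from $m\log m$ to $(m+1)\log(m+1)$. (The derivatives are in Appendix D.) The arcs join into a continuous increasing function $\Phi$ on $[0,\infty)$, defined by
$$\Phi(0)=0,\qquad \Phi(c_m(t))=s_m(t).$$

**Theorem 3.2.** *For every $n\ge2$ and $0\le c\le\log n$,*
$$J(u;c)=\frac{\Phi(c)}{n}.$$
*For $c>0$, the generalized Z-channel of capacity $c$ attains this value. Moreover, the values of $I(u;W)$ over $n$-input channels of capacity exactly $c$ form the interval $[\Phi(c)/n,\ c]$.*

The proof is in Appendix C.

The function $\Phi$ does not depend on $n$. The theorem therefore also gives a capacity bound from any trial output distribution $T$:
$$C(W)\le\Phi^{-1}\Big(\sum_i D(W_i\|T)\Big).$$

The curve is very steep just after each junction. For fixed $m\ge2$, put $\eta=c_m(t)-\log m$. As $t\to0$ we have $\log(1/\eta)\sim(\log m)/t$, and so
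$$\Phi(\log m+\eta)-m\log m\ \sim\ \frac{\log m\,\log(m+1)}{\log(1/\eta)} .$$
This is the inverse-logarithmic law of [6] in another setting. Output $0$ has mass about $\eta$ under the optimal output distribution. A row at divergence $c$ from that distribution can raise this mass to about $c/\log(1/\eta)$, and the noisy input does so.

### 3.3 The largest possible losses

Optimizing along the curve gives guarantees that do not refer to $c$.

**Theorem 3.3.** *Over channels with $n$ inputs,*
$$\inf_{C(W)>0}\frac{I(u;W)}{C(W)}=\frac{e\log2}{n}\qquad(n\ge2),$$
$$\max_W\ \big[C(W)-I(u;W)\big]=\max_{m\in\{1,\dots,n\}}\Big(1-\frac mn\Big)\log m\qquad(n\ge3).$$

The proof is in Appendix D.

Different channels are responsible for the two losses. The worst ratio is approached by a very noisy binary Z-channel padded with useless inputs. The worst difference is attained by a noiseless channel padded in the same way. Two inputs are exceptional: there the worst difference, about 0.011 bit [5], occurs inside the first arc.

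## 4 Guaranteed information for a non-uniform prior

A codebook may have been shaped for one channel and then used on another. The worst channel keeps the same form, except that the noisy input may spread its errors unevenly.

Let $\pi$ have positive entries. Choose a set $B$ of $m\ge1$ inputs and one more input $w$, and put $A=B\cup\{w\}$. Choose $t>0$ and $\varepsilon_j\ge0$ with $t+\sum_{j\in B}\varepsilon_j=1$. The corresponding *fan* has outputs $B\cup\{0\}$ and rows
$$W_j=\delta_j\quad(j\in B),\qquad W_w=t\delta_0+\sum_{j\in B}\varepsilon_j\delta_j .$$
Each row outside $A$ is the $\pi$-weighted average of the rows in $A$. Put
$$g=\prod_{j\in B}\varepsilon_j^{\varepsilon_j/t},\qquad \varphi(x)=(1+x)\log(1+x)-x\log x,$$
with $0^0=1$.

**Theorem 4.1.** *For every positive prior $\pi$ and every $0<c\le\log n$, the infimum $J(\pi;c)$ is attained by a fan of capacity $c$. Every fan satisfies*
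$$C(W)=\log(m+tg),\qquad I(\pi;W)=\sum_{i\in A}\pi_i\log\frac{\pi(A)}{\pi_i}-\sum_{j\in B}\pi_j\,\varphi\Big(\frac{\pi_w\varepsilon_j}{\pi_j}\Big).\tag{1}$$

The proof is also in Appendix C. The idea is to put a price on the entropy budget. Inputs whose payoff covers the price must be separated perfectly from one another. The other rows lie on a single exponential family through the optimal output distribution. Since they are all at the same divergence from it, they coincide, and one noisy input suffices.

## 5 Illustrations

### 5.1 Comparison with the earlier bound

Let $p^*$ achieve capacity. Since $C\le\sum_ip_i^*D(W_i\|W_u)$, we have
$$nI(u;W)\ge \frac{C}{\max_ip_i^*}.$$
Earlier guarantees follow by bounding the largest weight, which is at most $\min\{e^{-C},1-1/e\}$ [5, 7]. This is tight when $e^C$ is an integer, so the values of $\Phi$ at the junctions are not new.

Between junctions the improvement is substantial. At $C=\log(17/8)$, the bound $Ce^C$ equals $1.60$, whereas $\Phi(C)=2.04$. The guaranteed fraction of capacity rises from $1.58/n$ to the optimal $1.88/n$. The table evaluates Theorem 3.3.

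| Inputs $n$ | Guaranteed fraction | Largest loss (bits) | Maximizing $m$ |
|---|---|---|---|
| 3 | 0.628 | 1/3 | 2 |
| 4 | 0.471 | 1/2 | 2 |
| 8 | 0.236 | 1 | 4 |
| 16 | 0.118 | 1.616 | 6 |

### 5.2 Limitations

The results concern classical channels without input costs, and they say nothing about error exponents. For non-uniform priors, Theorem 4.1 leaves an explicit finite-dimensional minimization, which we do not solve in closed form. Physical channels may lose far less than the worst case.

## 6 Conclusion

Treating mutual information as an entropy budget determines the exact cost of a uniform prior for every input alphabet. The worst channel makes its inputs usable one at a time, and it finishes each before starting the next. It would be interesting to know whether the same curve holds when the outputs are quantum states.

## A Related work

**Universal input distributions.** Silverman [8] studied channels with two inputs and two outputs, and Majani and Rumsey [4] allowed larger output alphabets. Shulman and Feder [5] is the closest work. The fixed-capacity question, its solution for $n=2$, and the max-min role of the uniform prior are theirs. We also credit them with the idea of seeking the general answer among generalized Z-channels. Our contribution is the proof of extremality for all $n$ and $c$, with its consequences and its extension to other priors. Zamir and Erez [9] study the analogous loss of a Gaussian input under additive noise.

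**Optimizing over posteriors.** Representing a channel by a measure on the simplex is due to Blackwell [10]. Convexity and supporting lines in this representation are standard tools for joint-range problems [11, 12]. They apply to our problem once $p$ is fixed. The additional step here is to combine optimality in the channel with optimality in $p$.

**Entropy-constrained adversaries.** Loukas et al. [6] show that the worst test distribution with a given entropy gap takes two values. This is the exponential tilt [13] of the uniform distribution by a zero-one loss. Exponential tilts also drive Step 1 of our proof. Channels and capacity are not considered in [6].

## B Proof of Theorem 3.1

Throughout the appendices we use the following identity. If $Q$ is the $w$-weighted average of measures $V_i$, then for every probability measure $T$,
$$\sum_iw_iD(V_i\|T)=\sum_iw_iD(V_i\|Q)+\Big(\sum_iw_i\Big)D(Q\|T).\tag{2}$$

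Let $W$ attain $J(u;c)$. It exists by Appendix C, which does not use Theorem 3.1. Let $\pi^\tau$ be a uniformly random permutation of $\pi$, so that $\mathbb E\,\pi^\tau=u$. By (2),
$$I(u;W)-\mathbb E\,I(\pi^\tau;W)=\mathbb E\,D(W_{\pi^\tau}\|W_u).$$

Since $c>0$, two rows of $W$ differ. Since $\pi\ne u$, two entries of $\pi$ differ. Exchanging those entries on those rows changes the output distribution, so the right side is positive. Hence $I(\pi^\tau;W)<J(u;c)$ for some $\tau$. Permuting the rows instead of the prior preserves capacity, and gives $J(\pi;c)<J(u;c)$. ∎

## C Proofs of Theorems 3.2 and 4.1

We use the standard capacity criterion [1, Theorem 4.5.1]. For a finite channel, $p$ achieves capacity if and only if there is a number $c$ such that $D(W_i\|W_p)\le c$ for all $i$, with equality whenever $p_i>0$. In that case $C(W)=c$.

The main step is the following lemma, proved in Appendix C.1.

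**Lemma C.1.** *Let $\pi$ be positive and $0<c\le\log n$. Then $J(\pi;c)$ is attained by a fan of capacity $c$ with the following property. Either $t=1$, or all $\varepsilon_j$ are positive and there is $\beta>1$ such that*
$$\log\frac1{g\,\varepsilon_j}=\beta\log\Big(1+\frac{\pi_j}{\pi_w\varepsilon_j}\Big)\qquad\text{for all }j\in B.\tag{3}$$

**Proof of Theorem 4.1.** Given the lemma, only (1) remains. Define a prior supported on $A$ by
$$p_w=\frac g{m+tg},\qquad p_j=\frac{1-g\varepsilon_j}{m+tg}.$$
Its output distribution $R$ has $R(j)=1/(m+tg)$ and $R(0)=tg/(m+tg)$. Direct substitution gives $D(W_i\|R)=\log(m+tg)$ for all $i\in A$. The other rows are mixtures of these, so their divergences are no larger. The criterion gives the capacity formula.

By (2), rows outside $A$ contribute nothing to $I(\pi;W)$. The second formula is $\pi(A)\,[H(X)-H(X|Y)]$ for $X\sim\pi(\cdot\,|A)$. ∎

**Proof of Theorem 3.2.** The case $c=0$ is trivial. For $c>0$, take the fan of Lemma C.1 with $\pi=u$. We show that its $\varepsilon_j$ are all equal.

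Suppose that $\varepsilon_1>\varepsilon_2$. Then $t<1$, so (3) holds and $\varepsilon_2>0$. Put
$$\ell=\log\frac1g,\qquad L_j=\log\frac1{\varepsilon_j},\qquad Y_j=\log(1+\varepsilon_j),\qquad r_j=\frac{\varepsilon_j}{1+\varepsilon_j},\qquad r=1-\frac1\beta .$$
Equation (3) says that $\ell+L_j=\beta(L_j+Y_j)$, or equivalently
$$(1-r)\ell=Y_j+rL_j.\tag{4}$$
Subtracting the cases $j=1,2$ gives
$$r=\frac{Y_1-Y_2}{L_2-L_1}=\frac1{L_2-L_1}\int_{L_1}^{L_2}\frac{dx}{1+e^x}\le\frac{r_1+r_2}2,$$
because the integrand is convex for $x\ge0$.

Let $\omega=\varepsilon_1+\varepsilon_2$, so that $0<t\le1-\omega$. Then $\ell=t^{-1}\sum_j\varepsilon_jL_j\ge\omega L_1/(1-\omega)$. Substituting this in (4) with $j=1$ yields
$$(\omega-r)L_1\le(1-\omega)Y_1.\tag{5}$$

On the other hand,
$$\omega-r>\varepsilon_1-\frac{r_1}2=\frac{\varepsilon_1(1+2\varepsilon_1)}{2(1+\varepsilon_1)},\qquad L_1\ge\frac{2(1-\varepsilon_1)}{1+\varepsilon_1}.$$
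Also $Y_1=-\log(1-r_1)\le r_1(1+r_1)$, since $r_1\le1/2$. Therefore
$$(\omega-r)L_1>(1-\varepsilon_1)\,r_1(1+r_1)\ge(1-\omega)Y_1,$$
which contradicts (5).

The optimal fan is thus $Z_{m,t}$, up to relabelling. Formula (1) gives $c=c_m(t)$ and $J(u;c)=s_m(t)/n=\Phi(c)/n$.

It remains to fill the interval. Let $W^a$ reveal the input with probability $a$ and otherwise apply $Z_{m,t}$, with the output showing which happened. Then
$$I(p;W^a)=aH(p)+(1-a)I(p;Z_{m,t}).$$
So $C(W^a)$ is continuous in $a$ and at least $c$. Erase the output with probability $1-c/C(W^a)$. The resulting channel has capacity $c$. Its uniform information moves continuously from $\Phi(c)/n$ at $a=0$ to $c$ at $a=1$. ∎

### C.1 Proof of Lemma C.1

**Removing useless inputs.** For a nonempty set $A$ of inputs and a channel $V$ with rows indexed by $A$, put
$$S_A(V)=\min_T\sum_{i\in A}\pi_iD(V_i\|T).$$
By (2), the minimum is attained at the $\pi$-weighted average $Q$ of the rows. Deleting a row cannot increase $S$. Adding rows equal to $Q$ changes neither $S$ nor the capacity. When $A$ contains all inputs, $S_A(V)=I(\pi;V)$. Hence $J(\pi;c)$ is the value of the problem
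$$\text{minimize } S_A(V)\ \text{ over }(A,V,p),\ \text{ subject to } I(p;V)\ge c,\tag{6}$$
where $p$ is a prior on $A$.

**A minimizer exists.** Fix $A$, and restrict $\pi$ to $A$. Given $V$, put $\nu=\sum_iV_i$. Let $M$ be the image of $\nu$ under the map $(dV_i/d\nu)_{i\in A}$ into the probability simplex. Then
$$\int f\,dM=(1,\dots,1),\qquad I(p;V)=\int E_p\,dM,\qquad S_A(V)=\int E_\pi\,dM.$$
Conversely, any measure $M$ satisfying the first equation defines the channel $V_i(df)=f_iM(df)$.

These measures form a convex, weakly compact set, and $E_p(f)$ is jointly continuous. Problem (6) is feasible because $c\le\log n$, so it has a minimizer. By Carathéodory's theorem, we can preserve all three integrals and make $M$ finitely supported.

Fix a minimizer $(A,V,p)$ with finitely many outputs and with $|A|$ as small as possible. Discard outputs that no row uses. Write $\sigma=S_A(V)$, $R=V_p$, and $Q$ for the $\pi$-weighted average of the rows. Since $c>0$, we have $|A|\ge2$ and $\sigma>0$. We record two facts.

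**(a)** *All $p_i$ are positive, and the rows are distinct.* Otherwise we could delete a row, moving its prior mass to its duplicate if necessary.

**(b)** *Every finite minimizer $(A,V',p)$ with this $A$ and $p$ satisfies $C(V')=c$ and $D(V_i'\|V'_p)=c$ for all $i\in A$.* If $C(V')>c$, a small erasure probability would reduce $S_A$ and keep the capacity above $c$. So $C(V')=c$, the prior $p$ achieves it, and the capacity criterion applies.

**Pricing the budget.** Keep $A$ and $p$ fixed. The set of all pairs $(I(p;V'),S_A(V'))$ is convex, contains $(0,0)$, and misses the open quadrant $\{x>c,\ y<\sigma\}$. Separation gives $\alpha,\lambda\ge0$, not both zero, such that $(c,\sigma)$ maximizes $\alpha x-\lambda y$ on this set. Comparing with $(0,0)$ shows that $\alpha>0$, so we take $\alpha=1$.

Thus $V$ maximizes $I(p;\cdot)-\lambda S_A(\cdot)$ over all channels on $A$. In terms of the columns $f^y=(V_i(y))_{i\in A}$, this objective is $\sum_yG(f^y)$, where
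$$G(f)=\sum_i\kappa_if_i\log f_i-\langle p,f\rangle\log\langle p,f\rangle+\lambda\langle\pi,f\rangle\log\frac{\langle\pi,f\rangle}{\pi(A)},\qquad\kappa_i=p_i-\lambda\pi_i .$$
Both $E_p$ and $E_\pi$ are homogeneous of degree one, so merging proportional columns changes neither $I$ nor $S_A$.

Three perturbations give necessary conditions.

**(P1)** Move mass within the support of row $i$. This shows that
$$\partial_iG(f^y)=p_i\log\frac{V_i(y)}{R(y)}-\lambda\pi_i\log\frac{V_i(y)}{Q(y)}$$
is constant on that support.

**(P2)** If $\kappa_i<0$, then row $i$ has full support. Otherwise, moving a small mass $h$ to an output outside its support changes the objective by $\kappa_ih\log h+O(h)>0$.

**(P3)** Split a column $f$ into the two columns $(f\pm hv)/2$, where $v$ is supported within the support of $f$. Letting $h\to0$ gives
$$\sum_{i:f_i>0}\frac{\kappa_iv_i^2}{f_i}-\frac{\langle p,v\rangle^2}{\langle p,f\rangle}+\lambda\frac{\langle\pi,v\rangle^2}{\langle\pi,f\rangle}\le0 .$$

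**Step 1: at most one input has $\kappa_i<0$.** Let $R_\theta$ be the distribution proportional to $R\,(Q/R)^\theta$. If $\kappa_i<0$, then (P1) and (P2) give
$$V_i=R_{\theta_i},\qquad\theta_i=\frac{\lambda\pi_i}{\lambda\pi_i-p_i}>1 .$$
By (b), $D(R_{\theta_i}\|R)=c>0$, so $Q/R$ is not constant. Hence, for $\theta>0$,
$$\frac d{d\theta}D(R_\theta\|R)=\theta\,\mathrm{Var}_{R_\theta}\Big(\log\frac QR\Big)>0 .$$
Only one positive $\theta$ gives divergence $c$. All rows with $\kappa_i<0$ therefore coincide, and by (a) there is at most one.

**Step 2: the rows with $\kappa_i\ge0$ have disjoint supports.** Suppose that two such rows $i,j$ share an output. Apply (P3) there with $v=p_je_i-p_ie_j$. The middle term vanishes and the others are nonnegative, so $\kappa_i=\kappa_j=0$.

Let $K=\{i:\kappa_i=0\}$ and $k=|K|\ge2$. On $K$ we have $p_i=\lambda\pi_i$. Let $\sigma_K$ be the value of $S_K$ on the rows $(V_i)_{i\in K}$. These rows are distinct and two of them overlap, so
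$$0<\sigma_K<\sigma_K^{\max}:=\sum_{i\in K}\pi_i\log\frac{\pi(K)}{\pi_i}.$$

We now replace these rows by another subchannel. Let $F$ be their $\pi$-weighted average. Let $U$ be any finite channel on $K$, with $\pi$-weighted average $\bar U$. Define
$$V_i'=F\otimes U_i\quad(i\in K),\qquad V_i'=V_i\otimes\bar U\quad(i\in A\setminus K).$$
The $\pi$-average of $V'$ is $Q\otimes\bar U$, and its $p$-average is $R\otimes\bar U$. By (2),
$$S_A(V')-S_A(V)=S_K(U)-\sigma_K,\qquad I(p;V')-I(p;V)=\lambda\,\big(S_K(U)-\sigma_K\big).$$
So $V'$ is a minimizer whenever $S_K(U)=\sigma_K$. For $i\in K$, fact (b) then gives $D(F\|R)+D(U_i\|\bar U)=c$. We have shown that
$$S_K(U)=\sigma_K\ \Longrightarrow\ D(U_i\|\bar U)\text{ is the same for all }i\in K.\tag{7}$$

Fix any finite channel $U^0$ on $K$. Let $U$ reveal its input with probability $a$, apply $U^0$ with probability $b$, and otherwise erase, with the output showing which happened. Then
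$$D(U_i\|\bar U)=a\log\frac{\pi(K)}{\pi_i}+b\,D(U_i^0\|\bar U^0).$$
For all small $b\ge0$, the choice $a=(\sigma_K-bS_K(U^0))/\sigma_K^{\max}$ lies in $(0,1-b)$ and gives $S_K(U)=\sigma_K$. With $b=0$, (7) shows that $\pi$ is constant on $K$. With $b>0$, it then shows that $D(U_i^0\|\bar U^0)$ does not depend on $i$.

This fails for the following $U^0$. One input produces a Bernoulli variable with small mean $h$, and all others produce $0$. The respective divergences are
$$h\Big(\log k-1+\frac1k\Big)+O(h^2)\qquad\text{and}\qquad\frac hk+O(h^2).$$
They differ because $\log k\ne1$. This contradiction completes Step 2.

**Step 3: the minimizer is a fan.** If no $\kappa_i$ is negative, all rows have disjoint supports. Merging proportional columns gives a noiseless channel, which is a fan with $t=1$.

Otherwise, let $w$ be the input with $\kappa_w<0$, and put $B=A\setminus\{w\}$ and $m=|B|$. By (P2) and Step 2, each column is proportional either to $e_w$ or to $e_j+xe_w$ for some $j\in B$ and $x>0$.

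Fix $j$ and put $\psi(x)=G(e_j+xe_w)$. Differentiating twice gives
$$\psi''(x)=\frac{p_j\pi_j\kappa_w+p_w\pi_w\kappa_j\,x}{x\,(p_j+p_wx)(\pi_j+\pi_wx)} .$$
The numerator is affine, nondecreasing, and negative at $0$. So $\{x>0:\psi''(x)\le0\}$ is an interval on which $\psi'$ is strictly decreasing. By (P3), every ratio $x$ that occurs for this $j$ lies in that interval. By (P1) for row $w$, these ratios have the same value of $\psi'$. Hence only one ratio occurs.

After merging proportional columns, we have
$$V_j=\delta_j\quad(j\in B),\qquad V_w=t\delta_0+\sum_{j\in B}\varepsilon_j\delta_j,$$
with all $\varepsilon_j>0$ and $t\ge0$. If $t=0$, there are only $m$ outputs, so $c\le\log m$. The rows in $B$ alone would then be feasible for (6), contradicting the choice of $A$. Thus $t>0$.

Finally, (b) gives $R(j)=e^{-c}$ and $R(0)=tg\,e^{-c}$. We also have $Q(j)=(\pi_j+\pi_w\varepsilon_j)/\pi(A)$ and $Q(0)=\pi_wt/\pi(A)$. Equating the expression in (P1) for row $w$ at outputs $0$ and $j$ gives (3), with $\beta=\lambda\pi_w/p_w>1$.

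In both cases, adding rows equal to $Q$ for the inputs outside $A$ produces the required fan. ∎

## D Proof of Theorem 3.3

For $0<t<1$, put $\varepsilon=1-t$ and
$$L=\log\frac m\varepsilon,\qquad X=\log\Big(1+\frac m\varepsilon\Big),\qquad g=e^{-\varepsilon L/t}.$$
Differentiation in $t$ gives
$$(\log g)'=\frac L{t^2}-\frac1t,\qquad c_m'=\frac{gL}{t(m+tg)}>0,\qquad s_m'=X>0 .$$
Let $\rho_m=c_m'/s_m'$ be the slope of $c$ as a function of $s$ along the $m$-th arc.

**The arcs with $m\ge2$ are convex.** We have $L'=1/\varepsilon\ge X'>0$ and $0<L\le X$, so $L'/L\ge X'/X$. Using also $g\le1$,
$$t^2(\log\rho_m)'\ \ge\ \frac{mL}{m+tg}-2t\ \ge\ \frac{\log\frac2{1-t}-2t-t^2}{1+t/2}.$$
The last numerator is smallest at $t=1/\sqrt2$. There it equals $\log(4+2\sqrt2)-\sqrt2-\frac12>0.006$. So $\rho_m$ increases, and $c$ is a convex function of $s$ on the arc.

**The first arc has slope at least $1/e$.** For $m=1$,
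$$\rho_1=\frac1{1/g+t}\cdot\frac L{tX}.$$
The second factor is at least $1$, because $L-tX=\varepsilon L-t\log(1+\varepsilon)\ge0$. For the first factor,
$$\log\frac1g=1-\sum_{j\ge1}\frac{t^j}{j(j+1)}\le1-\frac t2 .$$
Hence $1/g+t\le e^{1-t/2}+t\le e$, where the last step follows from convexity and the values at $t=0$ and $t=1$.

**The difference.** By Theorem 3.2, the largest difference is the maximum of $c-s/n$ over the arcs $1,\dots,n-1$. For $n\ge3$ this quantity increases along the first arc, since $1/e>1/n$. On every other arc it is convex in $s$. Its maximum is therefore at a junction $(c,s)=(\log m,\ m\log m)$, which gives the stated formula.

**The ratio.** By Theorem 3.2, we must show that $\inf s/c=e\log2$ over the arcs.

On an arc with $m\ge2$, the function $c-s/2$ is convex and is nonpositive at both ends. Thus $s/c\ge2>e\log2$.

On the first arc, $c$ and $s/2$ are the capacity and the uniform information of a binary Z-channel. Majani and Rumsey [4] (see also [5]) proved that every discrete memoryless channel with two inputs satisfies $I(u;W)\ge\frac{e\log2}{2}\,C(W)$. Hence $s/c\ge e\log2$ on this arc too.

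Finally, $c_1(t)\sim t/e$ and $s_1(t)\sim t\log2$ as $t\to0$, so the constant cannot be improved. ∎
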